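# Low-Noise Secrecy Capacity of Real MIMOME Channels with a Fast-Fading Eavesdropper, Beyond Null-Space Jamming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a real multiple-input multiple-output multiple-eavesdropper (MIMOME) channel. Alice has $n$ antennas and knows her channel to Bob, which has rank $r$. Eve has $m$ noisy antennas and an i.i.d. Gaussian fast-fading channel, which Alice knows only statistically. For $n-r\le m<n$, we determine the secrecy capacity up to a term that vanishes with the noise. It is attained by a Gaussian codebook with independent artificial noise, whose law is given by a variational problem. We prove that Gaussian noise solves this problem when Bob's eigenmodes have equal gains, and for arbitrary gains when $m=n-r+1$. For the remaining cases in the range we give a closed form accurate to $\frac12\log(m-n+r)+0.8$ nats. We also determine exactly when jamming Bob's null space alone is optimal.

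## I. Introduction

In a wiretap channel, Alice sends a message to Bob and hides it from Eve [1], [2]. With multiple antennas, the secrecy capacity is known when Alice knows both channel matrices [3], [4]. A passive eavesdropper, however, does not report her channel. Renna, Laurenti and Tomasin [5] therefore assumed only statistical knowledge of it. They showed that a $K$-class Gaussian mixture carries its full $\log K$ nats secretly in the low-noise limit. This leaves open what the best signal can carry, and what that signal is.

The standard scheme adds artificial noise in Bob's null space [6], and it can help to jam Bob's own directions too [7], [8]. Converses are scarcer. Khisti and Wornell [9] bound the fading capacity for a single-antenna Bob. Capacity is known when Eve is degraded or noisier on average [10], [11], where artificial noise is unnecessary. He and Yener [12] find the secure degrees of freedom against an arbitrarily varying Eve. For a known main channel and a fast-fading Eve, the capacity is listed as unknown in [10].

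We study this last problem with the real-valued signals of [5]. Unlike in [5], Eve's matrix changes at each channel use. Assuming $n-r\le m<n$, the main results are the following:

1. we express the secrecy capacity up to $o(1)$ through the law of a single noise vector (Theorem 1);
2. we prove that Gaussian noise is optimal if Bob's gains are equal, or if $m=n-r+1$ (Theorem 2);
3. for all gains, we give a closed form with a gap logarithmic in the number of antennas, and the exact condition under which null-space noise suffices (Corollary 1).

The second result rests on a Jensen inequality for mutual information, which plays a role similar to Samorodnitsky's comparison of noise with erasures [13].

Section II gives the model, Section III the results and proofs, Section IV examples, and Section V conclusions. Logarithms are natural, $\log^+=\max(\log,0)$, and $\oplus$ denotes a block-diagonal sum. We write $\chi_j=\log2+\psi(j/2)$ for the mean logarithm of a chi-square variable with $j$ degrees of freedom, where $\psi$ is the digamma function.

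## II. System Model

Alice transmits $x\in\mathbb R^n$ with average power at most $P$. Bob and Eve receive

$$y=\Phi_{\rm b}x+w_{\rm b},\qquad z=\Phi_{\rm e}x+w_{\rm e},$$

with independent $\mathcal N(0,\sigma^2I)$ noises. The matrix $\Phi_{\rm b}$ is fixed and public. The $m\times n$ matrix $\Phi_{\rm e}$ has independent standard Gaussian entries, is redrawn at each use, and is seen only by Eve.

We rescale to unit noise and power $\rho=P/\sigma^2$. Any other fixed gain or noise ratio for Eve can be absorbed into $\Phi_{\rm b}$ and $\rho$. After a rotation,

$$\Phi_{\rm b}^T\Phi_{\rm b}=\Lambda\oplus0_d,\qquad \Lambda={\rm diag}(\lambda_1,\dots,\lambda_r),\qquad 0<\lambda_1\le\dots\le\lambda_r,$$

where $d=n-r$. Put $k=m-d$. **We assume throughout that $n-r\le m<n$**, that is, $0\le k<r$.

Eve can apply an orthogonal matrix $O$, depending only on the last $d$ columns of $\Phi_{\rm e}$, such that

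$$O\Phi_{\rm e}=\begin{bmatrix}G&0\\ G'&T\end{bmatrix}.\tag{1}$$

Here $G$ ($k\times r$) and $G'$ ($d\times r$) are standard Gaussian and independent of $T$. Thus $k$ of her observations escape any null-space noise. By the Bartlett decomposition,

$$c:=\tfrac12\mathbb E\log\det TT^T-\tfrac12\mathbb E\log\det\Phi_{\rm e}\Phi_{\rm e}^T=\tfrac12\sum_{j=k+1}^m\chi_j-\tfrac12\sum_{j=n-m+1}^n\chi_j .$$

### A. Transmission Technique

Alice sends

$$x=(u+v,\;x_0),\qquad u\sim\mathcal N(0,pI_r),\quad x_0\sim\mathcal N(0,pI_d),\tag{2}$$

with $u,v,x_0$ independent. The codeword symbol is $u$. The vector $x_0$ is null-space noise, and $v$ is noise that Bob also receives.

For a vector $v$ with finite second moment, a matrix $K\succeq0$ and standard Gaussian $w$, let

$$F_v(K)=I(v;K^{1/2}v+w).$$

Then $I(v;Av+w)=F_v(A^TA)$ for any $A$. The greatest net benefit that $v$ can bring is

$$\Gamma=\sup_v\ \big[\mathbb E F_v(G^TG)-F_v(\Lambda)\big].\tag{3}$$

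We use four properties of $F$.

* **(F1)** If $K\preceq K'$, then $F_v(K)\le F_v(K')$. If also $K\succ0$, then $F_v(K')-F_v(K)\le\frac12\log(\det K'/\det K)$, because adding noise increases entropy. In particular, $0\le\Gamma<\infty$.
* **(F2)** By the chain rule, $F_v(K+K')=F_v(K')+\mathbb EF_{v|y'}(K)$, where $y'=K'^{1/2}v+w'$.
* **(F3)** $I(a;a+w)$ is continuous under $L^2$ convergence of $a$ [14, Cor. 4]. By the Gaussian entropy bound and dominated convergence, bounded vectors $v$ therefore suffice in (3).
* **(F4)** For bounded $v$, $K\succ0$ and symmetric $\Delta$, the first two derivatives of $F_v(K+t\Delta)$ at $t=0$ are $\frac12\mathbb E\,{\rm tr}(C\Delta)$ and $-\frac12\mathbb E\,{\rm tr}(C\Delta C\Delta)$. Here $C$ is the random conditional covariance of $v$ given $K^{1/2}v+w$. These are the formulas of [15, (47), (54)], written in the variable $K$.

### B. Problem Statement

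The secrecy capacity $C_{\rm s}(\rho)$ is the supremum of rates with vanishing error probability and vanishing leakage per channel use. We seek its behaviour as $\rho\to\infty$. For a Markov chain $u\to x\to(y,z)$, with $(u,x)$ independent of $\Phi_{\rm e}$, set

$$R_{\rm s}(u,x)=I(u;y)-I(u;z|\Phi_{\rm e}).$$

This rate is achievable whenever $\mathbb E\|x\|^2<\rho$ ([2]; see [16] for general alphabets).

Conversely, let $C_1(\rho)$ be the supremum of $R_{\rm s}$ over finitely valued $u$ and $\mathbb E\|x\|^2\le\rho$. For a message $M$ and block length $L$, counting $\Phi_{\rm e}$ as part of $z$, the identity of [2] reads

$$I(M;y^L)-I(M;z^L)=\sum_t\big[I(M;y_t|y^{t-1},z_{t+1}^L)-I(M;z_t|y^{t-1},z_{t+1}^L)\big].$$

By the inequalities of Fano and Jensen, every increasing concave majorant of $C_1$ bounds $C_{\rm s}$. If $C_1(\rho)\le a\log\rho+b$ for $\rho\ge\rho_0$, then $a\log(\rho+\rho_0)+b$ is such a majorant. It therefore suffices to prove the asymptotic converse for $C_1$.

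## III. Low-Noise Regime

### A. The Capacity Formula

Let $W=\Phi_{\rm e}^T\Phi_{\rm e}$. For $\eta,\epsilon>0$, we strengthen Bob by replacing $\Lambda\oplus0$ with $K_{\rm b}=(\Lambda+\eta I)\oplus\epsilon I$. Then

$$R_{\rm s}\le\big[F_x(K_{\rm b})-\mathbb EF_x(W)\big]+\mathbb E_u\big[\mathbb EF_{x|u}(W)-F_{x|u}(K_{\rm b})\big].\tag{4}$$

The first lemma shows that fine structure in $x$ cannot improve the first bracket. The idea that random projections smooth a spread-out law goes back to Marstrand [17].

**Lemma 1.** For fixed $K_{\rm b}\succ0$, uniformly over $\mathbb E\|x\|^2\le\rho$,

$$F_x(K_{\rm b})-\mathbb EF_x(W)\le\frac{n-m}2\log\frac\rho n+\frac12\log\det K_{\rm b}-\frac12\mathbb E\log\det\Phi_{\rm e}\Phi_{\rm e}^T+o(1).$$

*Proof.* Let $x_t=x+\sqrt t\,w$. Let $\Theta$ be Haar orthogonal, let $V$ consist of its first $m$ columns, and put $a(t)=h(V^Tx_t|V)$. Fix $\beta\ge\|K_{\rm b}^{-1}\|$ and $0<2\alpha<\beta$.

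Eve's observation is equivalent to $V^Tx$ plus noise of covariance $S=(\Phi_{\rm e}\Phi_{\rm e}^T)^{-1}$, with $S$ independent of $V$. Hence

$$F_x(K_{\rm b})\le h(x_\beta)-\tfrac12\log\det(2\pi eK_{\rm b}^{-1}),$$

$$\mathbb EF_x(W)\ge a(2\alpha)-\tfrac12\mathbb E\log\det\big(2\pi e(S+2\alpha I)\big).$$

Since $\alpha$ is arbitrarily small, it is enough to prove

$$h(x_\beta)-a(2\alpha)\le\tfrac{n-m}2\log(2\pi e\rho/n)+o(1).\tag{5}$$

Write the left side as $E_1+E_2$, where $E_1=h(x_\beta)-a(\beta)$ and $E_2=a(\beta)-a(2\alpha)$. Since $E_1$ is a conditional entropy of $n-m$ coordinates,

$$E_1\le\tfrac{n-m}2\log2\pi e(\rho/n+\beta).\tag{6}$$

Put $\xi=\Theta^Tx_\alpha$, and condition everything below on $\Theta$. Let $w_1,w_1'$ be independent Gaussian scalars of variances $\alpha$ and $\beta-2\alpha$. The chain rule, data processing and exchangeability give

$$E_2\le m\,I(w_1';\ \xi_1+w_1+w_1',\ \xi_2,\dots,\xi_m).$$

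By Haar invariance we may replace $\xi_1$ with $\sqrt{1-s^2}\,\xi_1+s\xi_n$, for any $0<s\le1$. Revealing $\xi_1$ then gives

$$E_2\le m\big[\varphi((\beta-\alpha)/s^2)-\varphi(\alpha/s^2)\big],\qquad \varphi(t)=h(\xi_n+\sqrt t\,w_0|\xi_1,\dots,\xi_m),$$

where $w_0$ is standard Gaussian. Let $b=(\beta-\alpha)/\alpha$, and sum over $s^{-2}=1,b,\dots,b^{J-1}$. The sum telescopes:

$$JE_2\le m[\varphi(\alpha b^J)-\varphi(\alpha)].$$

We have $\varphi(\alpha b^J)\le\frac12\log2\pi e(\rho/n+\alpha+\alpha b^J)$. Subadditivity of entropy and (F1) give

$$(n-m)\varphi(\alpha)\ge h(x_\alpha)-a(\alpha)\ge E_1-\tfrac n2\log(\beta/\alpha).$$

Thus

$$E_1+E_2\le\Big(1-\frac{m}{J(n-m)}\Big)E_1+\frac m{2J}\Big[\log2\pi e\Big(\frac\rho n+\alpha+\alpha b^J\Big)+n\log\frac\beta\alpha\Big].$$

For $J\ge m$ the coefficient of $E_1$ is nonnegative, so we may insert (6). Letting $\rho\to\infty$ and then $J\to\infty$ proves (5). ∎

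The next lemma removes the null space from the second bracket.

**Lemma 2.** For every $x$ with finite second moment,

$$\mathbb EF_x(W)-F_x(K_{\rm b})\le\Gamma-\frac d2\log\epsilon+\frac12\mathbb E\log\det\Big(\epsilon I+\frac\epsilon\eta G'G'^T+TT^T\Big).$$

*Proof.* Let $K=(G^TG+\eta I)\oplus\epsilon I$ and $H=[G'\ \ T]$. By (1), $W\preceq K+H^TH$, so (F1) gives

$$F_x(W)\le F_x(K)+\tfrac12\log\det(I+HK^{-1}H^T).$$

Moreover, $HK^{-1}H^T\preceq G'G'^T/\eta+TT^T/\epsilon$.

Now apply (F2), with $K'=\eta I\oplus\epsilon I$, to both $F_x(K)$ and $F_x(K_{\rm b})$. Their expected difference becomes an average of the bracket in (3), taken over conditional laws of the first $r$ coordinates. It is therefore at most $\Gamma$. ∎

**Theorem 1.** If $n-r\le m<n$, then as $\rho\to\infty$,

$$\boxed{\,C_{\rm s}(\rho)=\frac{n-m}2\log\frac\rho n+\frac12\log\det\Lambda+c+\Gamma+o(1).\,}$$

The signals (2) achieve this to within $o(1)$.

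*Proof.* For the converse, insert Lemmas 1 and 2 into (4). The terms in $\log\epsilon$ cancel. Let $\rho\to\infty$, then $\epsilon\to0$, then $\eta\to0$.

For achievability, fix $v$. Put $s=\mathbb E\|v\|^2$ and $p=(\rho-s-1)/n$. With Eve's terms conditioned on $\Phi_{\rm e}$,

$$I(u;y)=I(x;y)-I(x;y|u)\ge\tfrac12\log\det(p\Lambda)-F_v(\Lambda),$$

$$I(x;z)\le\tfrac12\mathbb E\log\det\big(I+(p+s)\Phi_{\rm e}\Phi_{\rm e}^T\big),$$

$$I(x;z|u)=I(v;z|u)+I(x_0;z|u,v)\ge\mathbb EF_v(G^TG)+\tfrac12\mathbb E\log\det(pTT^T).$$

Use $I(u;z)=I(x;z)-I(x;z|u)$, let $\rho\to\infty$, and take the supremum over $v$. ∎

### B. Optimality of Gaussian Noise

A Gaussian $v$ with covariance $Q$ gives the following value in (3):

$$\mathcal J(Q)=\tfrac12\mathbb E\log\det(I+GQG^T)-\tfrac12\log\det(I+\Lambda Q).$$

To compare other laws with it, we parametrize a channel $K$ by $R=K(I+K)^{-1}$.

Call a function $f$ *admissible* if it is $C^2$ near $\{0\preceq R\preceq I\}$ and, at each point, its Hessian has the form

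$$\Delta\mapsto\mathbb E\,{\rm tr}(B\Delta B\Delta)$$

for some bounded random symmetric matrix $B$. Such a function need not be convex.

**Lemma 3.** For a bounded vector $\xi$, let

$$f_\xi(R)=-\tfrac12\log\det(I-R)-F_\xi\big((I-R)^{-1}-I\big).$$

Then $R\mapsto f_\xi(\epsilon I+(1-2\epsilon)R)$ is admissible for $0<\epsilon<\frac12$.

*Proof.* Put $Z=(I-R)^{-1}$. In direction $\Delta$, its first two derivatives are $Z\Delta Z$ and $2Z\Delta Z\Delta Z$. By (F4), the second derivative of $f_\xi$ is

$$\tfrac12{\rm tr}(Z\Delta Z\Delta)-\mathbb E\,{\rm tr}(ZCZ\Delta Z\Delta)+\tfrac12\mathbb E\,{\rm tr}(ZCZ\Delta ZCZ\Delta).$$

This equals $\frac12\mathbb E\,{\rm tr}(B\Delta B\Delta)$ with $B=ZCZ-Z$. ∎

Admissible functions are subharmonic on certain planes. For orthonormal $e,e'$, let $\Delta_1=ee^T-e'e'^T$ and $\Delta_2=ee'^T+e'e^T$. Direct expansion gives

$${\rm tr}(B\Delta_1B\Delta_1)+{\rm tr}(B\Delta_2B\Delta_2)=(e^TBe+e'^TBe')^2.\tag{7}$$

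**Lemma 4.** For admissible $f$, the inequality $f(\mathbb ER)\le\mathbb Ef(R)$ holds in each of the following cases:

(a) $0\preceq R\preceq I$, and the law of $R$ is invariant under orthogonal conjugation;

(b) $R=xx^T/(1+\|x\|^2)$, with $x\sim\mathcal N(0,Q)$ for any $Q\succ0$.

*Proof of (a).* Let $\bar f$ be the average of $f$ over conjugations. Replace two eigenvalues of $R$ by their mean, and consider the plane through this matrix spanned by the corresponding $\Delta_1,\Delta_2$. On it $\bar f$ is radial, and it is subharmonic by (7). It is therefore nondecreasing in the radius, so averaging two eigenvalues cannot increase $\bar f$.

Repeatedly averaging the largest and smallest eigenvalues gives $\bar f(R)\ge f(tI)$, where $t$ is the mean eigenvalue of $R$. Finally, $t\mapsto f(tI)$ is convex, because ${\rm tr}B^2\ge0$.

*Proof of (b).* Write $\pi(x)=xx^T/\|x\|^2$, and let $g$ be standard Gaussian in $\mathbb R^N$, $N\ge2$. For invertible $A$, define

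$$\bar R(A)=\mathbb E\pi(Ag),\qquad U(A)=\mathbb Ef(\pi(Ag)).$$

These are smooth functions of $AA^T$. We first prove that

$$\omega(A):=f(\bar R(A))-U(A)\le0.\tag{8}$$

*Step 1: harmonicity.* Let

$$\mathcal L\phi(A)=\sum_M\frac{d^2}{dt^2}\phi(Ae^{tM})\Big|_{t=0},$$

where $M$ runs over an orthonormal basis of the $N\times N$ matrices. The choice of basis is irrelevant. For functions of $AA^T$, antisymmetric $M$ contribute nothing.

For Haar $O$, the vector $Oe^{tM}O^Tg$ has uniform direction. Thus the average of $U(AOe^{tM}O^T)$ over $O$ is $U(A)$, and likewise for $\bar R$. Hence $\mathcal LU=0$ and $\mathcal L\bar R=0$. These are Poisson integrals in the sense of Furstenberg [18].

Let $\Delta_{ij}$ be the derivative of $\bar R(Ae^{tM})$ at $t=0$ for $M=e_ie_j^T$. By the chain rule, $\mathcal L\omega$ is an average of

$$\mathcal Q(B)=\sum_{i,j}{\rm tr}(B\Delta_{ij}B\Delta_{ij}).$$

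*Step 2: $\mathcal Q(B)\ge0$.* Antisymmetric directions leave $\bar R$ fixed, so $\Delta_{ij}=\Delta_{ji}$. Take independent copies $x=Ag$ and $x'=Ag'$. Then

$$\Delta_{ij}=\mathbb E\,g_j\,d\pi_x[Ae_i],\qquad \Delta_{ji}=\mathbb E\,g'_i\,d\pi_{x'}[Ae_j].$$

Summing over $i$ and $j$ gives

$$\mathcal Q(B)=\mathbb E\,{\rm tr}\big(B\,d\pi_x[x']\,B\,d\pi_{x'}[x]\big).$$

Let $x_t=x\cos t+x'\sin t$ and $\Pi(t)=\pi(x_t)$. The pair $(x_t,x_{t+\pi/2})$ has the law of $(x,x')$. With $t$ uniform on $[0,2\pi]$, we obtain

$$\mathcal Q(B)=-\mathbb E\,{\rm tr}\big(B\dot\Pi(t)B\dot\Pi(t+\pi/2)\big).\tag{9}$$

Condition on $x,x'$, and identify their span with $\mathbb C$ through an orthonormal pair $e,e'$. Choose the orientation so that $x_t=ae^{\mathrm it}+be^{-\mathrm it}$ with $\tau=|b/a|^2<1$. With $D=(\Delta_1-\mathrm i\Delta_2)/4$,

$$\Pi(t)=\tfrac12(ee^T+e'e'^T)+\zeta D+\bar\zeta\bar D,\qquad \zeta=\frac{ae^{2\mathrm it}+b}{\bar a+\bar be^{2\mathrm it}}=\sum_{j\ge0}c_je^{2\mathrm ijt},$$

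where $|c_j|^2=(1-\tau)^2\tau^{j-1}$ for $j\ge1$.

The derivative $\dot\zeta$ has only positive frequencies, so $\dot\zeta(t)\dot\zeta(t+\pi/2)$ has mean zero in $t$. The mean of $\dot\zeta(t)\overline{\dot\zeta(t+\pi/2)}$ is

$$4\sum_{j\ge1}(-1)^jj^2|c_j|^2=-4\Big(\frac{1-\tau}{1+\tau}\Big)^3 .$$

By (7), ${\rm tr}(BDB\bar D)=(e^TBe+e'^TBe')^2/16$. So (9) becomes

$$\mathcal Q(B)=\frac12\,\mathbb E\Big[\Big(\frac{1-\tau}{1+\tau}\Big)^3(e^TBe+e'^TBe')^2\Big]\ge0.$$

Thus $\mathcal L\omega\ge0$.

*Step 3: maximum principle.* Let $s_1\ge s_2$ be the two largest singular values of $A$. As $s_2/s_1\to0$, the matrix $\pi(Ag)$ concentrates on the projector onto the top left singular vector. Hence the bounded function $\omega$ tends to zero uniformly.

For an index set $S$, let $\ell_S=\log\det(AA^T)_{SS}$, and let $\Pi_S$ project onto the span of the corresponding rows of $A$. Along a symmetric $M$, the first two derivatives of $\ell_S$ are $2\,{\rm tr}(M\Pi_S)$ and $4\,{\rm tr}(M\Pi_SM(I-\Pi_S))$. It follows that $\mathcal L\ell_S=2|S|(N-|S|)$.

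For $|S|=2$, the function $\ell_S-2\ell_{\{1\}}$ therefore has $\mathcal L$ equal to $-4$. Its squared gradient is $4\|\Pi_S-2\Pi_{\{1\}}\|_F^2\le24$. Consequently

$$b_1=\sum_{|S|=2}e^{(\ell_S-2\ell_{\{1\}})/12}\qquad\text{satisfies}\qquad \mathcal Lb_1\le-b_1/6,\quad (s_2/s_1)^2\le b_1^{12}.$$

The last bound uses $s_1^2s_2^2\le\sum_{|S|=2}e^{\ell_S}$ and $e^{\ell_{\{1\}}}\le s_1^2$.

The function $b_2=\log{\rm tr}\big(AA^T+(AA^T)^{-1}\big)$ is positive and has compact sublevel sets. Its second derivative along each symmetric unit $M$ is at most 4, so $\mathcal Lb_2\le4N^2$.

Suppose $\omega(A_0)>\delta>0$. There is $\kappa>0$ such that $\omega>\delta$ implies $b_1\ge\kappa$. Choose $\theta_1>0$, and then $\theta_2>0$, so small that $\omega-\theta_1b_1-\theta_2b_2$ exceeds $\delta$ at $A_0$ and $4N^2\theta_2<\theta_1\kappa/6$. This function attains its maximum, at a point where $\omega>\delta$. Its $\mathcal L$ is strictly positive there, which is impossible at a maximum. This proves (8).

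*Step 4: Eve's noise.* Append $L$ independent $\mathcal N(0,1/L)$ coordinates to $x$. The function $f$ of the upper-left block is admissible in the larger dimension. So (8) gives Jensen's inequality for $xx^T/(\nu_L+\|x\|^2)$, where $\nu_L$ is the squared norm of the new coordinates. As $L\to\infty$, $\nu_L\to1$ in probability, and bounded convergence proves (b). ∎

**Theorem 2.** Gaussian noise attains the supremum $\Gamma$ in the following cases.

(a) If $\Lambda=\lambda I$, then for every $k\ge1$,

$$\Gamma=\sup_{q\ge0}\ \tfrac12\big[\mathbb E\log\det(I_k+qGG^T)-r\log(1+\lambda q)\big].$$

(b) If $k=1$, then for every $\Lambda$, with $g_i$ independent standard Gaussians,

$$\Gamma=\sup_{q_1,\dots,q_r\ge0}\ \tfrac12\Big[\mathbb E\log\Big(1+\sum_iq_ig_i^2\Big)-\sum_i\log(1+\lambda_iq_i)\Big].$$

*Proof.* Let $Q={\rm diag}(q_i)\succ0$, restricted to multiples of $I$ in case (a). Put $t_i=\lambda_iq_i/(1+\lambda_iq_i)$. Since $\mathcal J$ is bounded above, for each $\delta>0$ the function

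$$\mathcal J(Q)+\delta\sum_i\log\big(t_i(1-t_i)\big)$$

has a maximizer. Fix it, and let $K=Q^{1/2}G^TGQ^{1/2}$ and $R=K(I+K)^{-1}$. By sign symmetry, $\mathbb ER={\rm diag}(a_i)$ with $0<a_i<1$. Stationarity in $\log q_i$ gives

$$a_i=t_i+2\delta(2t_i-1).\tag{10}$$

Take a bounded $v$ and let $\xi=Q^{-1/2}v$. Lemmas 3 and 4 give $f_\xi(\mathbb ER)\le\mathbb Ef_\xi(R)$ after letting $\epsilon\to0$. The limit is dominated by a constant times $1+\log(1+\|K\|)$. Explicitly,

$$\mathbb EF_v(G^TG)\le F_v(\Lambda')+\tfrac12\mathbb E\log\det(I+K)+\tfrac12\sum_i\log(1-a_i),$$

where $\Lambda'$ is diagonal with entries $\lambda_i'=a_i/(q_i(1-a_i))$.

By (F1), $F_v(\Lambda')\le F_v(\Lambda)+\frac12\sum_i\log^+(\lambda'_i/\lambda_i)$. Since $\lambda_i=t_i/(q_i(1-t_i))$, we get

$$\mathbb EF_v(G^TG)-F_v(\Lambda)\le\mathcal J(Q)+\tfrac12\sum_i\log\max\Big\{\frac{a_i}{t_i},\frac{1-a_i}{1-t_i}\Big\}.$$

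By (10), each maximum is at most $1+2\delta$. Let $\delta\to0$ and use (F3). The reverse inequality follows by choosing $v$ Gaussian. ∎

### C. Arbitrary Gains

If $k=0$, then $\Gamma=0$. For $k\ge1$, define

$$\bar\Gamma=\frac12\sum_{i=1}^k\log^+\frac{k-i+1}{\lambda_i}.$$

**Corollary 1.** For every $\Lambda$ and $1\le k<r$,

$$\bar\Gamma-\tfrac12\log k-0.8\ \le\ \sup_Q\mathcal J(Q)\ \le\ \Gamma\ \le\ \bar\Gamma .$$

Moreover, $\Gamma=0$ if and only if $\lambda_1\ge k$. This is therefore the exact condition for the signals (2) with $v=0$ to achieve capacity to within $o(1)$.

*Proof.* Fix $0<s\le k$. Pad $v$ with zeros to dimension $N>r$, and apply Theorem 2(a) with $\lambda=s$. Concavity of $\log\det$ gives

$$\mathbb EF_v(G^TG)-F_v(sI)\le\tfrac12\sup_{a\ge0}\big[k\log(1+a)-N\log(1+sa/N)\big].$$

The bracket decreases in $N$ and tends to $-\infty$ as $a\to\infty$. By Dini's theorem, the right side converges as $N\to\infty$ to

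$$\tfrac12\sup_{a\ge0}[k\log(1+a)-sa]=\tfrac12\int_s^k\log(t/s)\,dt .$$

Let $j$ be the number of positive terms in $\bar\Gamma$; they are its first $j$ terms. If $j=0$, the choice $s=k\le\lambda_1$ gives $\Gamma=0$.

Otherwise take $s=\max(\lambda_j,k-j)$. This lies in both $[\lambda_j,\lambda_{j+1}]$ and $[k-j,k-j+1]$. By (F1),

$$F_v(sI)-F_v(\Lambda)\le\tfrac12\sum_{i\le j}\log(s/\lambda_i).$$

The integral is at most $\sum_{i\le j}\log((k-i+1)/s)$. Adding the two bounds gives $\Gamma\le\bar\Gamma$.

For the lower bound, take $Q=qI_j\oplus0$ and let $q\to\infty$. Then

$$\mathcal J(Q)\to\tfrac12\sum_{i\le j}(\chi_{k-i+1}-\log\lambda_i).$$

The standard digamma estimate $\log l-\chi_l\le1/l+1/(3l^2)$ bounds the shortfall from $\bar\Gamma$ by $\frac12(1+\log k)+\pi^2/36$, which is less than $\frac12\log k+0.8$.

Finally, if $\lambda_1<k$, then $\mathcal J(qe_1e_1^T)=q(k-\lambda_1)/2+o(q)$ is positive for small $q$. ∎

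## IV. Numerical Results

Consider the main channel used in [5], with $n=10$ and six orthonormal rows, and let Eve fade as in Section II. Corollary 1 and the case $k=0$ show that null-space noise is optimal at low noise for $m=4$ and $m=5$. For $m=6,\dots,9$ it must be supplemented. By Theorem 2(a), white Gaussian noise on Bob's six modes is then optimal.

Next take $n=r=2$, $m=1$ and $\Lambda=\lambda I$. Then

$$C_{\rm s}=\tfrac12\log(\rho/2)+\log\lambda-\tfrac12\chi_2+\Gamma+o(1).$$

The proof of Theorem 2 with $\delta=0$ shows that every stationary $q$ is optimal. Put $a=1/(2q)$ and $\gamma=e^a\int_a^\infty e^{-s}s^{-1}ds$. Then

$$t=\frac{1-a\gamma}2,\qquad \lambda=\frac{2at}{1-t},\qquad \Gamma=\frac\gamma2+\log(1-t).$$

| Bob's gain $\lambda$ | Optimal noise variance $q$ | Benefit $\Gamma$ (bits) |
|---|---|---|
| $\ge1$ | 0 | 0 |
| 0.506 | 0.5 | 0.10 |
| 0.133 | 5 | 0.72 |
| 0.0184 | 50 | 2.00 |

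In this example the optimal artificial noise is proportional to the thermal noise, and does not grow with the transmit power.

## V. Conclusions

For real MIMOME channels with a fast Gaussian-fading eavesdropper and $n-r\le m<n$, a Gaussian codebook with independent artificial noise achieves the secrecy capacity up to $o(1)$. Gaussian noise is exactly optimal when Bob's gains are equal, when at most one of Eve's observations escapes null-space jamming, or when $\lambda_1\ge k$.

We have not proved exact Gaussian optimality in the remaining case: unequal gains with $k\ge2$ and $\lambda_1<k$. There, Theorem 1 still gives the capacity in variational form, and Gaussian noise loses at most $\frac12\log k+0.8$ nats. Complex and quasi-static fading are not covered.

## References

[1] A. D. Wyner, "The wire-tap channel," *Bell Syst. Tech. J.*, vol. 54, 1975.

[2] I. Csiszár and J. Körner, "Broadcast channels with confidential messages," *IEEE Trans. Inf. Theory*, vol. 24, 1978.

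[3] A. Khisti and G. W. Wornell, "Secure transmission with multiple antennas II: The MIMOME wiretap channel," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

[4] F. Oggier and B. Hassibi, "The secrecy capacity of the MIMO wiretap channel," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[5] F. Renna, N. Laurenti and S. Tomasin, "Achievable secrecy rates over MIMOME Gaussian channels with GMM signals in low-noise regime," arXiv:1404.3411.

[6] S. Goel and R. Negi, "Guaranteeing secrecy using artificial noise," *IEEE Trans. Wireless Commun.*, vol. 7, 2008.

[7] Z. Li, R. Yates and W. Trappe, "Achieving secret communication for fast Rayleigh fading channels," *IEEE Trans. Wireless Commun.*, vol. 9, 2010.

[8] P.-H. Lin, S.-H. Lai, S.-C. Lin and H.-J. Su, "On secrecy rate of the generalized artificial-noise assisted secure beamforming for wiretap channels," *IEEE J. Sel. Areas Commun.*, vol. 31, 2013.

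[9] A. Khisti and G. W. Wornell, "Secure transmission with multiple antennas I: The MISOME wiretap channel," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

[10] S.-C. Lin and C.-L. Lin, "On secrecy capacity of fast fading MIMOME wiretap channels with statistical CSIT," arXiv:1309.1516.

[11] C. Leroy, T. Arbi, B. Geller and O. Rioul, "On the optimum secrecy outage probability and ergodic secrecy rate over wireless channels," arXiv:2604.22587.

[12] X. He and A. Yener, "MIMO wiretap channels with arbitrarily varying eavesdropper channel states," arXiv:1007.4801.

[13] A. Samorodnitsky, "On the entropy of a noisy function," *IEEE Trans. Inf. Theory*, vol. 62, 2016.

[14] Y. Polyanskiy and Y. Wu, "Wasserstein continuity of entropy and outer bounds for interference channels," arXiv:1504.04419.

[15] M. Payaró and D. P. Palomar, "Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels," arXiv:0903.1945.

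[16] M. R. Bloch and J. N. Laneman, "Strong secrecy from channel resolvability," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

[17] J. M. Marstrand, "Some fundamental geometrical properties of plane sets of fractional dimensions," *Proc. London Math. Soc.*, vol. 4, 1954.

[18] H. Furstenberg, "A Poisson formula for semi-simple Lie groups," *Ann. of Math.*, vol. 77, 1963.
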